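# Predetermined Step Lengths Make Steepest Descent Converge Superpolynomially in Exponential Families

Claude

*Autonomous unpublished manuscript*

***Abstract*—We construct a single sequence of step lengths with which the best iterate of steepest descent approaches the maximum likelihood estimate faster than every power of the number of iterations. The same sequence works for every finite-dimensional exponential family with bounded basis functions and every sample for which the estimate exists. In fixed dimension, an explicit schedule brings the last iterate to relative accuracy $2^{-J}$ in $\exp(O(\sqrt{J\ln J}))$ steps. A schedule drawn at random in advance needs only $J^{O(1)}$ steps. The bounds involve no condition number and hold for all convex functions with Lipschitz gradient.**

***Index Terms*—Exponential families, maximum likelihood, steepest descent, step length schedules, self-contracted curves.**

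## I. Introduction

Suppose that a sample $x_1,\dots,x_m$ is to be fitted by a density
$$q_\theta=q^0\exp(\theta\cdot\phi-\psi(\theta)),\qquad\theta\in\mathbb R^d,$$
whose basis functions are scaled so that $\|\phi(x)\|\le1/2$. Write $\alpha(\theta)=E_{q_\theta}[\phi]$, and let $\tilde\alpha$ be the sample mean of $\phi$. Maximizing the likelihood amounts to minimizing the convex function
$$f(\theta)=\psi(\theta)-\theta\cdot\tilde\alpha. \tag{1}$$
Its gradient $\alpha(\theta)-\tilde\alpha$ is 1-Lipschitz, because its Hessian is the covariance of $\phi$. When the maximum likelihood estimate (MLE) $\hat\theta$ exists, $f(\theta)-f(\hat\theta)$ equals the relative entropy $D(q_{\hat\theta}\|q_\theta)$.

Steepest descent with step lengths $s_t$ is the iteration
$$\theta^{t+1}=\theta^t-s_tu^t,\qquad u^t=g^t/\|g^t\|,\qquad g^t=\nabla f(\theta^t), \tag{2}$$
where $u^t=0$ if $g^t=0$. Cesa-Bianchi, Krogh, and Warmuth [1] chose $s_t=\tanh^{-1}\|g^t\|$ and determined the gain of one iteration within a factor of two. Their exponential convergence rate deteriorates as the Fisher information at $\hat\theta$ becomes singular. We ask how fast (2) can converge *uniformly over families and samples* when only the lengths are changed. We show that in every finite dimension it beats all polynomial rates, even with lengths fixed before the problem is seen.

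To our knowledge, all earlier guarantees for steepest descent on the full class of smooth convex functions are polynomial, even for $d=2$. This includes those for (2) with predetermined lengths [2], [3]. For the iteration $\theta^{t+1}=\theta^t-\eta_tg^t$ with predetermined multipliers $\eta_t$, the optimal dimension-free rate is about $t^{-1.27}$ [4]–[6]. Adaptive and random rules improve the exponent [7], [8]. A fixed sequence of multipliers cannot give a uniformly superpolynomial rate even for $d=1$: by Markov's polynomial inequality, some function $\lambda\theta^2/2$ with $0\le\lambda\le1$ retains a gradient of size at least $|\theta^0|/(2(t+1)^2)$.

Faster convergence is known under additional structure. Kelner *et al.* [9] treat sums of well-conditioned functions on orthogonal subspaces. Davis, Drusvyatskiy, and Jiang [10] prove a local result for adaptive steps under fourth-order growth. Separable logistic regression is treated in [11]. We borrow from [9] and [10] the idea of preparing each long step by many short ones, but we assume no decomposition or growth condition. Dependence on $d$ is unavoidable, since polynomial lower bounds hold for all first-order methods in unrestricted dimension [12].

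## II. Description of the Strategy

The inputs are the dimension $d$, a radius $R>0$, and an integer accuracy parameter $J$. Put
$$Q_k=J^{15^k},\qquad K=\left\lceil e^{\sqrt{J\ln J}}\right\rceil,\qquad r_0=2^{-J}R/4,\qquad r_i=K^ir_0 .$$
Let $I$ be the least integer with $r_I\ge K^{1/4}R$. Then $I=O(\sqrt{J/\ln J})$.

We always take $J$ sufficiently large in terms of $d$. In particular, constants depending on $d$ are small compared with $J$, and fixed powers of $Q_d$ are small compared with $K^{1/4}$.

*The deterministic schedule.* We define lists of lengths $A(k,i)$ for $0\le k\le d$ and $-2\le i\le I$. The lists $A(0,i)$ are empty. For $k\ge1$, write $Q=Q_{k-1}$.

- If $i\le0$, then $A(k,i)$ consists of $K^4$ equal steps of total length $2r_i$.
- If $i\ge1$, then $A(k,i)$ consists of $Q^5$ identical *rounds*. A round is one copy of $A(k,i-1)$ followed by $3Q^3K^3$ *trials*. A trial is the concatenation
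$$A(k-1,i-3),\ A(k-1,i-4),\ \dots,\ A(k-1,-2),$$
followed by one step of length $r_{i-3}/Q$, called its *jump*.

The schedule is $A(d,I),A(d,I-1),\dots,A(d,0)$.

*The random schedule.* We define random lists $B(k,\rho)$ for $0<\rho\le JR$. The lists $B(0,\rho)$ are empty. For $k\ge1$, put
$$Q=Q_{k-1},\qquad n=Q^{12},\qquad s=\rho/Q^8,\qquad r=Js.$$

- If $\rho\le r_0$, then $B(k,\rho)$ consists of $n$ equal steps of total length $2\rho$.
- Otherwise it consists of $n$ trials followed by $B(k,\rho/2)$. To form a trial, draw a copy of $B(k-1,r)$. With probability $1/2$ keep all of it. Otherwise discard all steps after the first $\kappa$, where $\kappa$ is uniform on $\{0,\dots,Q-1\}$. Then append a jump of length $s$.

All random choices are independent. The schedule is $B(d,JR),B(d,JR/2),\dots$, ending with the first list whose radius is at most $r_0$.

A list of level $k$ is designed to make progress whenever the descent directions stay near a $k$-dimensional subspace. It uses lists of level $k-1$ to prepare its jumps.

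## III. Analysis

Let $f$ be any convex function on $\mathbb R^d$ with $L$-Lipschitz gradient, $L>0$. Set
$$\varepsilon=2^{-J}LR=4Lr_0,\qquad \sigma=\min_{\|z-\theta^0\|\le R}\|\nabla f(z)\|.$$

A *segment* $S$ is a stretch $\theta^a,\dots,\theta^b$ of (2). Its *length* is $\sum_{a\le t<b}s_t$, and its *quadratic length* is $E(S)=(\sum_{a\le t<b}s_t^2)^{1/2}$. Consecutive segments share an endpoint. The iteration never leaves a point with zero gradient, so in the next three lemmas we assume that all $g^t$ are nonzero.

Put $\eta_t=s_t/\|g^t\|$. A *shadow* starts from any point $y^a$ at time $a$ and continues by
$$y^{t+1}=\arg\min_y\left\{f(y)+\frac{\|y-y^t\|^2}{2\eta_t}\right\}.$$
Writing $h^t=\nabla f(y^t)$, we have $y^t-y^{t+1}=\eta_th^{t+1}$. The first lemma collects versions of classical estimates for proximal sequences [13], [14].

*Lemma 1:* Every shadow satisfies
$$\|\theta^{t+1}-y^{t+1}\|^2\le\|\theta^t-y^t\|^2+s_t^2, \tag{3}$$
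$$\|h^{t+1}\|\le\|h^t\|,\qquad f(y^t)-f(y^{t+1})\ge\|h^{t+1}\|\,\|y^t-y^{t+1}\|. \tag{4}$$
Moreover, if $\tau=\sum_{a\le t<b}\eta_t$, then for every $z$,
$$\|h^b\|^2\le\|\nabla f(z)\|^2+\|y^a-z\|^2/\tau^2. \tag{5}$$

*Proof:* With $v=\theta^t-y^{t+1}$, the squared distance in (3) increases by
$$\|v-\eta_tg^t\|^2-\|v-\eta_th^{t+1}\|^2\le s_t^2-2\eta_t\,v\cdot(g^t-h^{t+1}).$$
Monotonicity of $\nabla f$ gives (3). It also gives $(h^t-h^{t+1})\cdot h^{t+1}\ge0$, and hence the first part of (4). The second part is convexity.

Let $\delta_t=\|y^t-z\|$. By convexity and (4),
$$\delta_t^2-\delta_{t+1}^2\ge2\eta_t\big(f(y^{t+1})-f(z)\big)+\eta_t^2\|h^b\|^2,$$
$$f(y^{t+1})-f(z)\ge(\eta_{t+1}+\dots+\eta_{b-1})\|h^b\|^2-\|\nabla f(z)\|\delta_b .$$
Summing over $t$ yields
$$\tau^2\|h^b\|^2\le\delta_a^2+2\tau\|\nabla f(z)\|\delta_b-\delta_b^2\le\delta_a^2+\tau^2\|\nabla f(z)\|^2.\qquad\square$$

The next lemma adapts the mean width argument for self-contracted curves [15], [16] to iterations along which $f$ may increase. Its proof is in the Appendix.

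*Lemma 2:* There is a constant $c_d$ such that, whenever $S$ is divided into consecutive segments $S_j$,
$$\sum_j\operatorname{diam}S_j\le c_d\Big(\operatorname{diam}S+\sum_jE(S_j)\Big).$$

The third lemma carries a small gradient from an unknown time to a prescribed time.

*Lemma 3:* Let $\rho_1\ge\dots\ge\rho_{p+1}>0$, $0<\nu\le1/8$, and $4p\nu^2\le1$. Let $S_1,\dots,S_p$ be consecutive segments with $E(S_j)\le\nu\rho_{j+1}$. Suppose that:

1. each $S_j$ has diameter greater than $\rho_j$ or contains an iterate with gradient norm at most $G$;
2. $S_1$ contains such an iterate, or some point $z_0$ within $\nu\rho_1$ of its first iterate has $\|\nabla f(z_0)\|\le G$.

Then the last iterate of $S_p$ has gradient norm at most $2G+L\rho_{p+1}$.

*Proof:* We find points $z_j$ within $\nu\rho_{j+1}$ of the last iterate of $S_j$ such that
$$\|\nabla f(z_j)\|^2\le(1+4\nu^2)^jG^2.$$
If $S_j$ contains an iterate with gradient norm at most $G$, start a shadow there and let $z_j$ be its endpoint. By (3) and (4), this point qualifies.

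Otherwise $\operatorname{diam}S_j>\rho_j$. The shadow started from $z_{j-1}$ stays within $\sqrt2\nu\rho_j\le\rho_j/4$ of the iterates, so it travels at least $\rho_j/2$. By (4), the sum $\tau$ of the $\eta_t$ over $S_j$ satisfies $\tau\|\nabla f(z_{j-1})\|\ge\rho_j/2$. Let $z_j$ be the endpoint of the shadow started from the first iterate of $S_j$. Then (5) gives
$$\|\nabla f(z_j)\|^2\le(1+4\nu^2)\|\nabla f(z_{j-1})\|^2.$$
Finally $(1+4\nu^2)^p<4$, and the Lipschitz condition completes the proof. □

Let $V$ be a subspace of dimension $k\ge1$. Call a segment *$(V,\rho)$-trapped* if

- all its iterates have gradient norm greater than $\varepsilon$,
- all its step directions lie within distance $1/Q_k$ of $V$, and
- its diameter is at most $\rho$.

Both theorems below use two observations. First,
$$\text{a segment of length }2\rho\le2r_0\text{ is not }(V,\rho)\text{-trapped}. \tag{6}$$
Indeed, its gradients differ from the first by at most $\varepsilon/2$. If the first has norm greater than $\varepsilon$, all directions are within $30^\circ$ of the first, and the displacement is at least $\sqrt3\rho$.

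Second, let $w\in V$ be a unit vector, $W=V\cap w^\perp$, and $Q=Q_{k-1}$. By Pythagoras' theorem,
$$\operatorname{dist}(u,V)\le1/Q_k\ \text{ and }\ \operatorname{dist}(u,W)>1/Q\quad\Longrightarrow\quad|u\cdot w|\ge\frac1{2Q}. \tag{7}$$

**Theorem 1.** The deterministic schedule has $N\le\exp(C_d\sqrt{J\ln J})$ steps and length at most $NR$, where $C_d$ depends only on $d$. For every convex $f$ on $\mathbb R^d$ with $L$-Lipschitz gradient and every $\theta^0$,
$$\|\nabla f(\theta^N)\|\le3\max\{2^{-J}LR,\ \sigma\}. \tag{8}$$

*Proof:* We first bound the sizes of the lists. With $Q=Q_{k-1}$,
$$\operatorname{length}A(k,i)\le Q^{10}r_i,\qquad E(A(k,i))\le K^{-5/4}r_i. \tag{9}$$
This is clear for $i\le0$. For $i\ge1$, put $r=r_{i-3}$. By induction, a trial has length at most $3Qr$ and quadratic length at most $2r/Q$. The length and the squared quadratic length of $A(k,i)$ are therefore at most
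$$(Q^{15}/K+9Q^9)r_i\qquad\text{and}\qquad(Q^5K^{-9/2}+12Q^6K^{-3})r_i^2.$$
This proves (9).

If $N_k$ is the largest number of steps in a list of level $k$, then
$$N_k\le Q^{5I}\big(K^4+6Q^3K^3(IN_{k-1}+1)\big).$$
Both $I\ln Q$ and $\ln K$ are $O_d(\sqrt{J\ln J})$, which gives the bound on $N$. By (9), the schedule has length at most $K^4R\le NR$.

The main assertion is the following.

*Claim.* If $\dim V=k\ge1$, no segment generated by $A(k,i)$ is $(V,r_i)$-trapped.

For $V=\mathbb R^d$ the condition on directions is vacuous. Thus (8) follows from the claim and Lemma 3, with $\nu=K^{-1/4}$ and $G=\max\{\varepsilon,\sigma\}$.

We prove the claim by induction on $k$, and for each $k$ by induction on $i$. The cases $i\le0$ are (6). Let $i\ge1$, and suppose that a trapped segment exists. Put
$$r=r_{i-3},\qquad\ell=r_{i-1}/2,\qquad E=K^{-5/4}r_i=2K^{-1/4}\ell,\qquad\gamma=Q^{-3}.$$
Start a shadow at the first iterate. By (3), it stays within $E$ of the iterates. Every step and every trial has length at most $E$. By induction on $i$, each copy of $A(k,i-1)$ has diameter greater than $2\ell$.

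*Step 1: The shadow is almost straight during two consecutive rounds.* Let $G_j$ be the norm of its gradient at the start of round $j$, and let $G_*$ be this norm for the last round. During the last copy of $A(k,i-1)$, the shadow travels at least $2\ell-2E\ge\ell$. The $\eta_t$ in that copy sum to at most $2Q^{10}\ell/\varepsilon$. Hence $G_*\ge\varepsilon/(2Q^{10})$. Also $G_1\le G_*+2Lr_i$, so
$$G_1/G_*\le1+4Q^{10}K^{5/4}2^J\le e^J.$$
If $G_j>(1+\gamma)G_{j+2}$ held for all $j\le Q^5-2$, this ratio would be at least $e^{Q^2/3}>e^J$. We can therefore fix $j$ with
$$G:=G_j\le(1+\gamma)G_{j+2}.$$
For times $a<c$ in rounds $j$ and $j+1$, convexity gives $f(y^a)-f(y^c)\le G\|y^a-y^c\|$. Combining this with (4), we obtain
$$\sum_{a\le t<c}\|y^t-y^{t+1}\|\le(1+\gamma)\|y^a-y^c\|. \tag{10}$$

*Step 2: Counting trials.* Call a trial of round $j$ *wide* if its diameter exceeds $r$. Call it *efficient* if its jump starts at a point with gradient norm at most $24QG$. Consider $n$ consecutive trials, each wide or efficient, whose union has diameter $\Delta$.

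By Lemma 2, the number of wide trials is at most
$$c_d(\Delta/r+2n/Q)\le c_d\Delta/r+n/2.$$
An efficient jump has $\eta_t\ge r/(24Q^2G)$, so it moves the shadow by at least $r/(48Q^2)$. By (10), there are at most $96Q^2(\Delta+2E)/r$ efficient trials. Consequently,
$$n\le Q^3(\Delta+E)/r. \tag{11}$$

We will show that every trial of round $j$ is wide or efficient. Then (11) gives $3Q^3K^3\le2Q^3K^3$, a contradiction. Arguing by induction on the trials, consider one that starts at time $t$, and assume the assertion for its predecessors in the round.

*Step 3: Within this trial, large gradients point near a smaller subspace.* Let $a$ be the last time before $t$, and $c$ the first time after $t$, at which the iterate is farther than $\ell$ from $\theta^t$. These times exist within rounds $j$ and $j+1$, since the copies of $A(k,i-1)$ opening those rounds have diameter greater than $2\ell$. Both distances are at most $\ell+E$. Let $v$ and $v'$ be the unit vectors along $\theta^a-\theta^t$ and $\theta^t-\theta^c$.

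By (10), $\|y^a-y^c\|\ge(2\ell-4E)/(1+\gamma)$. The vector $y^a-y^c$ is within $4E$ of $\ell(v+v')$. Thus $\|v+v'\|\ge2-3\gamma$, and
$$\|v-v'\|\le4Q^{-3/2}. \tag{12}$$

Next we show that $v$ is close to $V$. The trials that start after time $a$ and end by time $t$ have joint diameter at most $2\ell$. By (11), their total length is at most $9Q^4\ell$. The remaining steps between $a$ and $t$ belong to at most one further trial and one copy of $A(k,i-1)$. The total length from $a$ to $t$ is therefore at most $Q^{11}\ell$. Since all directions are within $Q^{-15}$ of $V$, we get $\operatorname{dist}(v,V)\le Q^{-4}$. Choose a unit vector $w\in V$ with $\|w-v\|\le2Q^{-4}$, and put $W=V\cap w^\perp$.

Let a step of the trial start at $\theta$, with gradient $g$ and direction $u$. The vectors $y^a-\theta$ and $y^c-\theta$ are within $3E$ of $\ell v$ and $-\ell v'$, respectively. Monotonicity gives
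$$g\cdot(y^a-\theta)\le h^a\cdot(y^a-\theta)\le2G\ell,$$
and the same holds with $c$ in place of $a$. Together with (12), these inequalities give
$$|u\cdot w|\le\frac{2G}{\|g\|}+\frac{3E}{\ell}+4Q^{-3/2}+2Q^{-4}\le\frac{2G}{\|g\|}+\frac1{4Q}.$$
By (7), every step of the trial therefore satisfies
$$\operatorname{dist}(u,W)>1/Q\quad\Longrightarrow\quad\|g\|\le8QG. \tag{13}$$

*Step 4: The trial is wide or efficient.* If $k=1$, then $W=\{0\}$, and (13) applies directly to the jump.

Let $k>1$. Apply the induction hypothesis on $k$ to $W$. By (13), each list $A(k-1,i')$ in the trial has diameter greater than $r_{i'}$ or contains an iterate with gradient norm at most $8QG$. If the trial is not wide, its first list contains such an iterate, and in particular $\varepsilon<8QG$. Lemma 3, with $\nu=K^{-1/4}$, then bounds the gradient norm at the start of the jump by
$$16QG+\varepsilon\le24QG.$$
The trial is efficient. This proves the claim and the theorem. □

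Randomization reduces the number of steps to a polynomial in $J$.

**Theorem 2.** The random schedule has at most $J^{17^d}$ steps and length at most $J^{17^d}R$. For every convex $f$ on $\mathbb R^d$ with $L$-Lipschitz gradient and every $\theta^0$, its last iterate satisfies (8) with probability at least $1-e^{-J}$.

*Proof:* We use the symbols $Q,n,s,r$ from the definition of $B(k,\rho)$. This list has at most $Q^{15}=Q_k$ steps, length at most $Q^7\rho$, and quadratic length at most $\rho/J$. Indeed, by induction a trial has at most $Q+1$ steps, length at most $2Q^2s$, and squared quadratic length at most $2s^2$. The three bounds follow by summing over the fewer than $2J$ radii $\rho,\rho/2,\dots$. They imply the stated bounds on the schedule.

*Claim.* For every starting point and every fixed $V$ of dimension $k\ge1$, the segment generated by $B(k,\rho)$ is $(V,\rho)$-trapped with probability at most $2Je^{-2J}$.

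The theorem follows from the claim, a union bound over the lists in the schedule, and Lemma 3 with $\nu=2/J$.

We use induction on $k$. For $\rho>r_0$, let $\mathcal F$ be the event that the segment is $(V,\rho)$-trapped while its final part, generated by $B(k,\rho/2)$, has diameter greater than $\rho/2$. By (6) and a union bound over the radii, it suffices to prove $\Pr(\mathcal F)\le e^{-2J}$.

For the analysis, maintain a positive semidefinite operator $M$ on $V$, initially zero. Before each of the first $n$ trials, choose a unit eigenvector $w$ for its least eigenvalue and put $W=V\cap w^\perp$. Call the trial *successful* if its jump direction $u$ satisfies $\operatorname{dist}(u,W)>1/Q$. After a success, add $(P_Vu)(P_Vu)^\top$ to $M$, where $P_V$ is the orthogonal projection onto $V$. When the least eigenvalue is at least $\lambda=1/(8Q^2)$, declare the accumulated successes a *group* and reset $M$ to zero.

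Give a trial a score of $4Q$ if it is successful, and zero otherwise. Add $4$ if its diameter exceeds $r$ or it contains an iterate with gradient norm at most $\varepsilon$.

The conditional expectation of each score is at least $1$. This is immediate for $k=1$. For $k>1$, imagine executing the whole copy of $B(k-1,r)$ drawn for the trial. With probability at least $1/2$ it is not $(W,r)$-trapped. If it has a large diameter or a small gradient, keeping it whole earns $4$, and this happens with probability at least $1/2$. If it has a step direction farther than $1/Q$ from $W$, cutting just before that step earns $4Q$, and this happens with probability at least $1/(2Q)$.

Scores lie in $[0,8Q]$. By the Azuma–Hoeffding inequality, their sum is less than $n/2$ with probability at most
$$\exp\big(-n/(128Q^2)\big)\le e^{-2J}.$$
It remains to show that $\mathcal F$ cannot occur with a total score of at least $n/2$. Suppose that it does.

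By Lemma 2, at most $c_d(\rho+2ns)/r\le n/16$ trials have diameter greater than $r$. Hence there are at least $n/(16Q)$ successes. By (7), the vector $v=P_Vu$ of each success satisfies
$$v^\top(M+\lambda\,\mathrm{Id})^{-1}v\ge(v\cdot w)^2/(2\lambda)\ge1.$$
Each success thus at least doubles $\det(\mathrm{Id}+M/\lambda)$. Since $2^Q>(1+8Q^3)^k$, every group closes with fewer than $Q$ members. There are therefore at least $n/(32Q^2)$ groups. They occupy disjoint intervals of trials, so at least $n/(64Q^2)$ of them span at most $64Q^2$ trials. Call these groups *short*.

Let $z$ be an iterate of least $f$-value in the whole segment. Convexity gives $u^t\cdot(\theta^t-z)\ge0$ at every step, and
$$\|\theta^{t+1}-z\|^2=\|\theta^t-z\|^2-2s_t\,u^t\cdot(\theta^t-z)+s_t^2. \tag{14}$$
Summation gives
$$\sum_t2s_t\,u^t\cdot(\theta^t-z)\le2\rho^2. \tag{15}$$
Moreover, $\|\theta^t-z\|>\rho/5$ throughout the first $n$ trials. Otherwise (14) would keep all later iterates within $\rho/4$ of $z$, contrary to $\mathcal F$.

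Consider a short group whose first jump starts at $\theta$, and put $\xi=P_V(\theta-z)$. Both $\theta$ and $z$ are iterates of a trapped segment, so $\|\theta-z-\xi\|\le Q^7\rho/Q^{15}$. The length traveled during the group is at most $128\rho/Q^4$. Thus $\|\xi\|\ge\rho/6$, and $\|\theta^t-z-\xi\|\le2\rho/Q^3$ at each jump of the group. The terms $u^t\cdot(\theta^t-z)$ are nonnegative, so summing over these jumps gives
$$\sum u^t\cdot(\theta^t-z)\ge\sum|u^t\cdot\xi|-\frac{2\rho}{Q^2}\ge\sqrt\lambda\,\|\xi\|-\frac{2\rho}{Q^2}\ge\frac{\rho}{20Q}.$$
The short groups therefore contribute at least
$$\frac n{64Q^2}\cdot\frac{2s\rho}{20Q}=\frac{Q\rho^2}{640}>2\rho^2$$
to (15), a contradiction. □

We now return to the function (1), with $\theta^0=0$. Let $\Gamma=f(0)-\inf f$ be the log-likelihood gain available per sample point. It is finite whenever the MLE exists. It is also finite for every sample when $q^0$ is positive on a finite sample space.

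*Corollary 1:* The following hold for the last iterate of the deterministic schedule, and with probability at least $1-e^{-J}$ for that of the random schedule.

1. If $\|\hat\theta\|\le R$, then $D(q_{\hat\theta}\|q_{\theta^N})\le2^{-J/2}R^2$.
2. If $\Gamma<\infty$, then $\|\alpha(\theta^N)-\tilde\alpha\|\le3\max\{2^{-J}R,\ \Gamma/R\}$, whether or not the MLE exists.

*Proof:* In the first case $\sigma=0$. By convexity, the divergence is at most $\|g^N\|\,\|\theta^N-\hat\theta\|$. The second factor is at most $2^{o(J)}R$ by the length bounds.

In the second case we may assume $\Gamma>0$. A minimizer $z$ of $f(\theta)+(\Gamma/R)\|\theta\|$ satisfies $\|z\|\le R$ and $\|\nabla f(z)\|\le\Gamma/R$. Hence $\sigma\le\Gamma/R$. □

*Corollary 2:* There is one deterministic sequence $s_0,s_1,\dots$ such that, for every dimension, every family with bounded basis functions, every sample with $\Gamma<\infty$, and every $a>0$,
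$$\min_{t'\le t}\|\alpha(\theta^{t'})-\tilde\alpha\|=o(t^{-a}).$$
If the MLE exists, then also $\min_{t'\le t}D(q_{\hat\theta}\|q_{\theta^{t'}})=o(t^{-a})$.

*Proof:* For all sufficiently large $n$, take the deterministic schedule with $J=2^n$, $R=2^{J/3}$, and dimension parameter $d_n$, and concatenate these schedules. Let $d_n\to\infty$ so slowly that Theorem 1 applies and $C_{d_n}\sqrt{J\ln J}=o(J)$. A schedule for dimension $d_n$ also works in smaller dimensions, by adding unused variables.

Stage $n$ starts within $2^{J/6+o(J)}$ of the origin. For large $n$, the ball of radius $R$ around its starting point thus contains the ball of radius $R/2$ around the origin. As in Corollary 1, both errors at the end of the stage are at most $2^{-J/3+o(J)}$. Stage $n+1$ ends by iteration $2^{o(J)}$, and the result follows. □

Finally, [1] asked whether its own strategy eventually decreases the distance to the MLE at each iteration. It does so from the start.

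*Proposition 1:* If $s_t=\tanh^{-1}\|g^t\|$ and $g^t\ne0$, then $\|\theta^{t+1}-\hat\theta\|<\|\theta^t-\hat\theta\|$.

*Proof:* Theorem 1 and inequality (10) of [1] give
$$D(q_{\hat\theta}\|q_{\theta^t})-D(q_{\hat\theta}\|q_{\theta^{t+1}})\ge-\tfrac12\ln(1-\|g^t\|^2)\ge\tfrac12s_t\|g^t\|.$$
Hence
$$g^t\cdot(\theta^t-\hat\theta)=D(q_{\hat\theta}\|q_{\theta^t})+D(q_{\theta^t}\|q_{\hat\theta})>\tfrac12s_t\|g^t\|.$$
Now apply (14) with $z=\hat\theta$. □

## IV. Conclusions

In every fixed dimension, predetermined step lengths give steepest descent a superpolynomial rate, uniformly over smooth convex functions. The strategy uses only the current gradient direction. It needs no momentum, line search, or likelihood value.

The constants grow very rapidly with $d$, and the schedules are not intended for practical use. Cutting-plane methods, which may leave the gradient direction, use far fewer gradients [12]. We have not proved that either bound is optimal. In particular, it remains open whether a deterministic schedule with $J^{O_d(1)}$ steps exists.

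## Appendix

*Proof of Lemma 2:* Let $S$ run from time $a$ to time $b$. For the shadow started from $y$ at time $t$, define
$$H_t(y)=\mathbb E_w\max_{t\le p\le b}w\cdot y^p,$$
where $w$ is uniform in the unit ball. Proximal maps are nonexpansive, so $H_t$ is 1-Lipschitz. Also $H_b=0$, and (3) gives
$$H_a(\theta^a)\le\operatorname{diam}S+\sum_jE(S_j). \tag{16}$$

Let $S_j$ run from $t$ to $t'$. Start a shadow at $\theta^t$ and write $v_p=y^p-y^t$. By convexity, a proximal step does not increase the distance to any point whose $f$-value is at most that of the step's endpoint. For $t\le p\le p'$ we therefore have $\|v_{p'}-v_p\|\le\|v_{p'}\|$. It follows that
$$v_p\cdot v_{p'}\ge0,\qquad\|v_{p'}\|\ge\|v_p\|/2. \tag{17}$$

Put $\Delta=\max_{t\le p\le t'}\|v_p\|$ and $\beta=(d+1)^{-1/2}$, and suppose that $\Delta>0$. The unit vectors along the nonzero $v_p$ have nonnegative inner products. By Carathéodory's theorem, every point of their convex hull has norm at least $\beta$. The direction $\zeta$ of the point of least norm thus satisfies $\zeta\cdot v_p\ge\beta\|v_p\|$ for all $p\ge t$.

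If $\|w+\zeta/2\|\le\beta/4$, then $w\cdot v_p\le-\beta\|v_p\|/4$. For such $w$, (17) shows that restricting the maximum defining $H_t$ to $p\ge t'$ lowers it by at least $\beta\Delta/8$. For other $w$, the restriction cannot raise it. With $c=(\beta/4)^d\beta/8$, we obtain
$$H_t(\theta^t)-H_{t'}(y^{t'})\ge c\Delta,$$
which also holds when $\Delta=0$.

By (3), $\Delta\ge\frac12\operatorname{diam}S_j-E(S_j)$ and $\|\theta^{t'}-y^{t'}\|\le E(S_j)$. Consequently,
$$H_t(\theta^t)-H_{t'}(\theta^{t'})\ge\tfrac c2\operatorname{diam}S_j-2E(S_j).$$
Summing over $j$ and using (16) proves the lemma with $c_d=6/c$. □
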